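# Gap Probabilities of the Complex Ginibre and Chiral Ensembles at Weak Non-Hermiticity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the probability that a disc of radius $r$ about the origin is free of eigenvalues in the Gaussian elliptic Ginibre and chiral ensembles. Akemann, Phillips and Shifrin gave product formulae and large-$r$ expansions at maximal non-Hermiticity. We first extend the exact formulae to every value of the non-Hermiticity parameter, for complex ($\beta=2$) and quaternion ($\beta=4$) matrices. For the two $\beta=2$ ensembles we then take the limit of weak non-Hermiticity, with parameter $a$. We determine the gap probability up to a factor $1+o(1)$ whenever $ar\to\infty$ and $a/r^2\to0$. For fixed $a$ its logarithm differs from the Hermitian large gap expansion by terms of order $r^{4/3}$, $r^{2/3}\log r$, $r^{2/3}$ and $r^{1/3}$, and by a cubic polynomial in $\log r$. All coefficients are given, including the constant.

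## 1 Introduction

The Gaussian ensembles of non-Hermitian random matrices depend on a parameter $\tau\in[0,1)$. They are rotationally invariant at $\tau=0$ and become Hermitian as $\tau\to1$. For large matrix size $N$ the local statistics change when $N(1-\tau)$ is of order one. This is the regime of weak non-Hermiticity of Fyodorov, Khoruzhenko and Sommers [1]. Its chiral version [2] is used in QCD with a chemical potential.

Explicit results on the probability of an empty disc have relied on rotational invariance. For the complex Ginibre ensemble the product formula is due to Grobe, Haake and Sommers [3], and its expansion to Forrester [4]. Akemann, Phillips and Shifrin [5] found the chiral products. They expanded the logarithm for four ensembles at the orders $r^4$, $r^2\log r$ and $r^2$, the last coefficient being conjectural. For $\tau>0$ they gave Fredholm representations with unknown eigenvalues, and asked how the relation between $\beta=2$ and $\beta=4$ extends.

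Later work treated products of matrices [6], and reached the constant term for classes of rotationally invariant ensembles [7]. Without this symmetry, potential theory gives the leading order for many macroscopic holes [8]. At weak non-Hermiticity the chiral gap probability was approximated by truncating its Fredholm series [9], and gaps between real parts were related to an integro-differential Painlevé equation [10]. We know of no large gap asymptotics for discs in this regime.

Our first aim is to remove the restriction $\tau=0$ from the exact formulae of [5]. In all four ensembles the products become determinants or Pfaffians with a Meixner weight, built from the same one-dimensional integrals.

Our main aim is the large gap expansion at weak non-Hermiticity for $\beta=2$. For the Ginibre ensemble with $N(1-\tau)\to a\in(0,\infty)$ it begins
$$
\log E=-ar^2+\frac{2t^4}{5\pi^2}-\frac{2t^2}{\pi^2}\log t+O(t^2),\qquad t=\Big(\frac{9\pi^2ar}{8}\Big)^{1/3}.
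$$
We obtain all terms down to $o(1)$, for the chiral ensemble too. We also give a formula by quadratures, of the same accuracy, in the whole range $r^{-1}\ll a\ll r^2$. No asymptotics are claimed for $\beta=4$.

The exact formulae adapt Kostlan's angular integration [11] and lead to the discrete Laguerre ensemble of Borodin and Olshanski [12]. The resulting determinants resemble finite-temperature Airy and Bessel determinants, which have been studied by Riemann–Hilbert methods [13]. We use loop equations and interpolation instead, following [14, 15]. The theorems there do not apply directly: our particles are discrete, their number tends to infinity first, and the rescaled potential loses smoothness in the limit. We therefore prove the required uniform estimates.

Section 2 fixes notation and Section 3 contains the exact results. Section 4 states the asymptotic theorems and proves the uniform one. Section 5 derives the explicit expansion, and Section 6 concludes. An estimate for Bessel integrals is proved in Appendix A.

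## 2 Definitions

After rescaling the eigenvalues, the weights of [5] are
$$
w_{\rm Gin}(z)=e^{-|z|^2+\tau\operatorname{Re}z^2},\qquad
w^{(\beta)}_\nu(z)=|z|^{\beta\nu+2}K_{\beta\nu/2}(|z|^2)\,e^{\tau\operatorname{Re}z^2}.
$$
The chiral parameter $\mu$ of [5] corresponds to $\tau=(1-\mu^2)/(1+\mu^2)$. We allow any real $\nu$ with $\beta\nu/2>-1$. Put
$$
\mathcal J^{(2)}(z)=\prod_{j<k}|z_j-z_k|^2,\qquad
\mathcal J^{(4)}(z)=\prod_{j<k}|z_j-z_k|^2|z_j-\bar z_k|^2\prod_j|z_j-\bar z_j|^2 .
$$
The joint density of $z_1,\dots,z_N$ is proportional to $\mathcal J^{(\beta)}(z)\prod w_{\rm Gin}(z_j)$ in the Ginibre case, and to $\mathcal J^{(\beta)}(z^2)\prod w^{(\beta)}_\nu(z_j)$ in the chiral case. We write $E^{(\beta)}_{{\rm Gin},N}(r)$ and $E^{(\beta)}_{\nu,N}(r)$ for the probability that all $|z_j|>r$. At $\tau=0$ the variable $x$ of [5] is our $r^2$.

The factors in the products of [5] are
$$
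g_n=\frac1{n!}\int_{r^2}^\infty y^ne^{-y}dy,\qquad
g_{\nu,n}=\frac{\int_{r^2}^\infty y^{2n+\nu+1}K_\nu(y)\,dy}{2^{2n+\nu}\,\Gamma(n+1)\Gamma(n+\nu+1)} .\tag{2.1}
$$
Note that $g_{-1/2,n}=g_{2n}$ and $g_{1/2,n}=g_{2n+1}$.

We denote the standard normal distribution function by $\Phi$ and the Barnes function by $G$. We set $s_\pm=\max(\pm s,0)$ and $\langle w\rangle=1+|w|$.

## 3 Exact results for the gap probabilities

### 3.1 General non-Hermiticity

Let $p^\nu_j$ be the orthonormal polynomials for the Meixner weight
$$
v_\nu(n)=\tau^{2n}\,\Gamma(n+\nu+1)/n!,\qquad n=0,1,2,\dots
$$

**Proposition 1.** *For $0<\tau<1$,*
$$
E^{(2)}_{\nu,N}(r)=\det_{0\le j,k<N}\Big[\sum_n v_\nu(n)\,p^\nu_j(n)p^\nu_k(n)\,g_{\nu,n}\Big],\tag{3.1}
$$
$$
E^{(2)}_{{\rm Gin},N}(r)=E^{(2)}_{-1/2,\lceil N/2\rceil}(r)\;E^{(2)}_{1/2,\lfloor N/2\rfloor}(r).\tag{3.2}
$$
*With $p_j=p_j^{1/2}$,*
$$
E^{(4)}_{{\rm Gin},N}(r)=\det_{0\le j,k<N}\Big[\sum_n v_{1/2}(n)\,p_j(n)\,\frac{g_{2n+1}\,p_k(n)-\tau g_{2n+2}\,p_k(n+1)}{1-\tau}\Big].\tag{3.3}
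$$
*Finally $E^{(4)}_{\nu,N}(r)=P(r)/P(0)$, where*
$$
P(r)=\operatorname*{Pf}_{0\le j,k<2N}\Big[\sum_n v_{2\nu+1}(n)\,g_{2\nu,n+1}\big((n+1)^jn^k-n^j(n+1)^k\big)\Big].\tag{3.4}
$$

*Proof.* Put $u=z$ for Ginibre and $u=z^2$ for the chiral ensembles. By the formulae of Andréief and de Bruijn, the gap probability is the determinant (Pfaffian) of a form on the polynomials in $u$ of degree $<N$ ($<2N$), divided by its value at $r=0$. The choice of basis and factors independent of $r$ are thus irrelevant.

Write $e^{\tau\operatorname{Re}z^2}=|e^{\tau z^2/2}|^2$ and multiply each polynomial by $e^{\tau z^2/2}$. The remaining weight is radial. On entire functions $\sum f_nu^n$ and $\sum h_nu^n$, angular integration turns the two forms into multiples of
$$
\sum_n f_n\bar h_nM_n\qquad\text{and}\qquad\sum_n(f_{n+1}h_n-f_nh_{n+1})M_{n+1}.
$$
Here $M_n=n!\,g_n$ for Ginibre, and $M_n=4^nn!\,\Gamma(n+\beta\nu/2+1)\,g_{\beta\nu/2,n}$ in the chiral case.

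The identity
$$
f(\zeta)e^{\tau\zeta/2}=\sum_n p(n)\frac{(\tau/2)^n}{n!}\zeta^n
$$
defines a linear bijection $f\mapsto p$ of polynomials which preserves the degree. Inserting it gives (3.1) and (3.4).

For Ginibre, split the functions into even and odd ones. Use that $(\tau/2)^{2n}(2n)!/n!^2$ and $(\tau/2)^{2n}(2n+1)!/n!^2$ are proportional to $v_{-1/2}(n)$ and $v_{1/2}(n)$. The first form is block diagonal, which gives (3.2).

The second form only pairs odd with even functions. If these correspond to $p$ and $q$, its value is proportional to
$$
\sum_n v_{1/2}(n)\,p(n)\,\big[g_{2n+1}q(n)-\tau g_{2n+2}q(n+1)\big].
$$
At $r=0$ the map $q\mapsto q-\tau q(\cdot+1)$ is triangular with diagonal $1-\tau$. This gives (3.3). ∎

At $\tau=0$ only the odd-numbered $\beta=2$ factors contribute to $\beta=4$ [5]. Equations (3.3) and (3.4) show how the even-numbered ones enter for $\tau>0$.

### 3.2 The large-$N$ limit for $\beta=2$

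Let $\psi_n$ be the normalisation of $y^{\nu/2}e^{-y/2}L_n^\nu(y)$ in $L^2(0,\infty)$, and let $\lambda_n=1-g_{\nu,n}$.

**Proposition 2.** *If $N\to\infty$ and $N(1-\tau^2)\to a\in(0,\infty]$, then $E^{(2)}_{\nu,N}(r)$ converges to*
$$
E_\nu(r;a)=\det_{m,n\ge0}\Big[\delta_{mn}-\sqrt{\lambda_m\lambda_n}\int_0^a\psi_m\psi_n\,dy\Big].
$$
*If $N\to\infty$ and $N(1-\tau)\to a$, then $E^{(2)}_{{\rm Gin},N}(r)$ converges to*
$$
E_{\rm Gin}(r;a)=E_{-1/2}(r;a)\,E_{1/2}(r;a).\tag{3.5}
$$

For $a=\infty$ these are the infinite products of [5].

*Proof.* Put $q=\tau^2$. Up to sign, $\sqrt{v_\nu(n)}\,p_j^\nu(n)$ equals
$$
\varphi_j(n)=\Big[(1-q)^{\nu+1}q^{j+n}\frac{(\nu+1)_j(\nu+1)_n}{j!\,n!}\Big]^{1/2}{}_2F_1(-n,-j;\nu+1;1-q^{-1}).
$$
So (3.1) is $\det(1-\sqrt\lambda\,\Pi_N\sqrt\lambda)$, with the projection $\Pi_N(m,n)=\sum_{j<N}\varphi_j(m)\varphi_j(n)$.

For finite $a$ this is a Riemann sum in $y=j(1-q)$, and it tends to $\int_0^a\psi_m\psi_n$, as in [12]. For $a=\infty$ we use $\varphi_j(n)=\varphi_n(j)$ and the three-term recurrence. They give $\sum_j\varphi_j(n)^2=1$ and $\sum_jj\varphi_j(n)^2\le(2n+\nu+1)/(1-q)$. Hence $\Pi_N(n,n)\to1$, and $\Pi_N\to1$ weakly.

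Since $\sum\lambda_n<\infty$, the operators $\sqrt\lambda\,\Pi_N\sqrt\lambda$ converge in trace norm. Equation (3.5) follows from (3.2). ∎

## 4 Asymptotic expansion at weak non-Hermiticity

### 4.1 Statement of results

Fix $\nu>-1$. By (3.5), the Ginibre results follow by adding the formulae below for $\nu=\frac12$ and $\nu=-\frac12$. Set
$$
\alpha=\sqrt{ar/2},\qquad t=(9\pi^2ar/8)^{1/3},\qquad\text{so that}\quad \alpha=\tfrac2{3\pi}t^{3/2}.
$$
Formula (2.1) makes sense for non-integer $n$. We define
$$
V(s)=-\log g_{\nu,n}\quad\text{where } 2n+\nu+1=r(r+s),\qquad
J(y)=-\frac1{2\pi}\int_{-y}^\infty\frac{V'(s)\,ds}{\sqrt{s+y}},
$$
$$
F(y)=\alpha^2(y-r)+2\nu\alpha\sqrt{r-y}+\int_{-\infty}^yJ(u)\Big(J(u)-2\alpha+\frac{\nu}{\sqrt{r-u}}\Big)du .
$$

**Theorem 3.** *Let $ar\to\infty$ and $a/r^2\to0$. Then the equation*
$$
J(b)+\frac{\nu}{2\sqrt{r-b}}=\alpha\tag{4.1}
$$
*eventually has a unique solution $b\in[t/2,2t]$, and $b\sim t$. Moreover*
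$$
\boxed{\ \log E_\nu(r;a)=F(b)+\frac{a^2}{24}-\frac{\nu^2}4\log(2ar^2)+\frac16\log t+C_\nu+o(1)\ }\tag{4.2}
$$
*with*
$$
C_\nu=\log\frac{G(1+\nu)}{(2\pi)^{\nu/2}}-\zeta'(-1)+\frac1{24}\log\frac{16}{27\pi^2}.
$$

To expand $F(b)$ we need three numbers which depend only on $\Phi$. Put
$$
h(s)=-\log\Phi(s)-\tfrac12s_-^2,\qquad \tilde h(s)=h(s)-\mathbf 1_{s<0}\log(\sqrt{2\pi}\,|s|),
$$
$$
A(y)=\int_{-y}^\infty\frac{h(s)\,ds}{\sqrt{s+y}},\qquad \Lambda(y)=\log(4\sqrt{2\pi}\,y).
$$
Then define
$$
c_1=\int_{\mathbb R}\tilde h(s)\,ds,\qquad c_2=1+\lim_{y\to\infty}\Big(\log(\sqrt{2\pi}\,y)+\int_{-y}^\infty s\tilde h(s)\,ds\Big),
$$
$$
\mathcal P(y)=-y^2\big(\Lambda(y)-\tfrac52\big)-c_1y+\tfrac1{12}\Lambda(y)^3-\tfrac14\Lambda(y)^2+\tfrac12c_2\Lambda(y),
$$
$$
c_3=\lim_{y\to\infty}\Big(\frac14\int_{-\infty}^yA'(u)^2du-\int_0^y\sqrt u\,A(u)\,du-\mathcal P(y)\Big).
$$
The limits are shown to exist in Section 5.

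**Theorem 4.** *If $a$ stays bounded and $ar\to\infty$, then (4.2) holds with*
$$
\boxed{\begin{aligned}
F(b)={}&-\frac{ar^2}2+\frac{t^4}{5\pi^2}+\nu\sqrt{2a}\Big(r-\frac{3t}{10}\Big)+\frac{\mathcal P(t)+c_3}{\pi^2}\\
&-\frac{6at^2}{175}+\frac a{10}\Big(\Lambda(t)-\frac13\Big)+\frac{\pi^2a^2}{1400}+o(1).
\end{aligned}}\tag{4.3}
$$

The terms
$$
-\tfrac12ar^2+\nu\sqrt{2a}\,r-\tfrac14\nu^2\log(2ar^2)+\log[G(1+\nu)(2\pi)^{-\nu/2}]
$$
form the Hermitian hard edge expansion at argument $2ar^2$ [16]. Their sum over $\nu=\pm\frac12$ is the sine kernel expansion with the Widom–Dyson constant [17]. The other terms have no Hermitian counterpart.

In the rest of this section $t\to\infty$, $t/r\to0$, and $N\ge N_0(r,a)$ with $N_0$ as large as needed. Constants $c,C>0$ do not depend on $r,a,N$. The symbols $o(1)$ and $\sim$ refer to letting $N\to\infty$ first.

### 4.2 The equilibrium measure

By Appendix A, $V$ is analytic for $\operatorname{Re}s\ge-3t$, $|\operatorname{Im}s|\le c(1+|\operatorname{Re}s|)$. In this region
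$$
\begin{aligned}
&V=\tfrac12s^2+o(t^2),\quad V'=s+o(t),\quad V''=1+O(\langle s\rangle^{-2})+o(1)&&(\operatorname{Re}s\le0),\\
&V,\ V',\ V''=O(e^{-c|s|})&&(\operatorname{Re}s\ge0).
\end{aligned}\tag{4.4}
$$
Hence $J(y)\sim\frac2{3\pi}y^{3/2}$ and $J'(y)\sim\sqrt y/\pi$ on $[t/2,2t]$. This proves the assertions about (4.1).

By Proposition 2 we may use any sequence $\tau$ with $N(1-\tau^2)\to a$. We choose one that fixes the left edge of the equilibrium measure at $-b$. Put $W(s)=V(s)-\nu\log(s+r)$. For large $B$ let $\ell=B+b$ and $R(w)=\sqrt{(w+b)(w-B)}$, with $R\sim w$ at infinity. Define
$$
\epsilon=-\frac1\pi\int_{-b}^B\frac{W'(s)}{|R(s)|}ds,\qquad
N=\frac{\epsilon\ell}4+\frac1{2\pi}\int_{-b}^B\frac{(s+b)W'(s)}{|R(s)|}ds .\tag{4.5}
$$
As $B\to\infty$, equation (4.1) gives
$$
\epsilon\sqrt\ell\to2\alpha,\qquad \epsilon\ell/4-N\to\nu/2,\qquad N\epsilon\to\alpha^2 .\tag{4.6}
$$
By continuity every large integer $N$ arises from some $B$. We set $\eta=2/r$ and $\tau^2=e^{-\epsilon\eta}$. Then $N(1-\tau^2)\to a$.

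Let $U_1(s)=\epsilon s+W(s)$ and
$$
S_1(w)=\frac1\pi\int_{-b}^B\frac{U_1'(w)-U_1'(y)}{w-y}\frac{dy}{|R(y)|},\qquad m_1=\tfrac12(U_1'-S_1R).
$$
Then $m_1(w)=\frac{R(w)}{2\pi}\int_{-b}^B\frac{U_1'(y)\,dy}{(w-y)|R(y)|}$, which behaves as $N/w$ at infinity by (4.5). So $m_1(w)=\int d\mu_1(y)/(w-y)$, where $d\mu_1=S_1|R|\,ds/2\pi$ on $[-b,B]$ has mass $N$.

We compare with a Laguerre potential $U_0(s)=\epsilon_0s-\kappa\log(s+\gamma b)$, where $\gamma>1$. Its parameters are fixed by
$$
N=\tfrac14\epsilon_0\big(\sqrt{\gamma b+B}-\sqrt{\gamma b-b}\,\big)^2,\qquad \kappa=\epsilon_0\sqrt{(\gamma b+B)(\gamma b-b)} .
$$
Its equilibrium measure $\mu_0$ of mass $N$ is the Marchenko–Pastur law on $[-b,B]$, with $S_0(w)=\epsilon_0/(w+\gamma b)$. For $0\le\theta\le1$ define $U_\theta,S_\theta,m_\theta,\mu_\theta$ by linear interpolation. For $k=1,\dots,4$ let $\Gamma_k$ be the boundary of
$$
\mathcal D_k=\{-(1+k\delta)b\le\operatorname{Re}w\le(1+k\delta)B,\ \ |\operatorname{Im}w|\le k\delta(1+|\operatorname{Re}w|)\}.
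$$

**Lemma 5.** *For a small fixed $\delta>0$ one can choose $\gamma\in[1+5\delta,C]$ such that*
$$
\mu_0[-b,0]=\mu_1[-b,0].\tag{4.7}
$$
*Then $\kappa\asymp b^2$, and on $\mathcal D_4$*
$$
\operatorname{Re}S_\theta\asymp|S_\theta|\asymp\frac{b^{3/2}}{\sqrt\ell\,(b+|w|)},\qquad
|S_1-S_0|\le\frac{Cb^2}{\sqrt\ell\,(b+|w|)^{3/2}} .\tag{4.8}
$$
*Furthermore $S_1(-b)\sim\frac4\pi\sqrt{b/\ell}$ and $S_1(B)\sim\epsilon/\ell$.*

*Proof.* We first show that for $\operatorname{Re}w\ge b$
$$
wS_1(w)-\epsilon=\frac1\pi\int_{-b}^B\frac{wW'(w)-yW'(y)}{w-y}\frac{dy}{|R(y)|}=O\big(b^2(\ell|w|)^{-1/2}\big).\tag{4.9}
$$
The logarithm in $W$ contributes exactly $-\nu r(w+r)^{-1}((r-b)(r+B))^{-1/2}$, which is $O((\ell|w|)^{-1/2})$.

For $V$ we split the integral at $y=|w|/2$. Below this point $|w-y|\ge|w|/2$ and $|R(y)|\ge c\sqrt{\ell(y+b)}$, while $\int_{-b}^\infty|yV'|(y+b)^{-1/2}dy\le Cb^{5/2}$. Above it the divided difference is $O(e^{-c|w|}/y)$. So $V$ contributes $O(b^{5/2}\ell^{-1/2}/|w|)$, and (4.9) follows.

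Since $\epsilon\asymp b^{3/2}\ell^{-1/2}$, this gives $S_1(B)\sim\epsilon/\ell$. It also gives the first part of (4.8) for $S_1$ when $|w|\ge Kb$, with $K$ independent of $\delta$.

Now let $|w|\le Kb$. By (4.4) the divided difference of $V'$ is bounded, and it is $O(b/y)$ for $y\ge2Kb$. The range $y>B/2$ contributes $O(\sqrt{b/B})$ to $\sqrt{\ell/b}\,S_1$. Along any sequence with $w/b\to v$, dominated convergence therefore gives
$$
\sqrt{\ell/b}\;S_1(w)\to\Sigma(v)=\frac1\pi\int_{-1}^\infty\frac{v\mathbf 1_{\operatorname{Re}v<0}-y\mathbf 1_{y<0}}{v-y}\frac{dy}{\sqrt{1+y}} .
$$
The function $\Sigma$ is continuous on the double sector $|\operatorname{Im}v|\le|\operatorname{Re}v|$ and positive on $\mathbb R$. For small $\delta$ this completes the first part of (4.8) for $S_1$.

On $[-1,0]$ the function $\Sigma$ decreases strictly from $\Sigma(-1)=4/\pi$. Hence $\mu_1[-b,0]/b^2$ has a limit in $(0,\frac4{3\pi^2})$. On the other hand,
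$$
\frac{\mu_0[-b,0]}{b^2}\to\frac2{3\pi^2}\int_{-1}^0\frac{\sqrt{1+v}}{v+\gamma}dv ,
$$
which decreases from $\frac4{3\pi^2}$ to $0$ as $\gamma$ runs through $(1,\infty)$. So (4.7) can be solved with $\gamma$ in a fixed compact subset of $(1,\infty)$. We decrease $\delta$ accordingly.

Finally $\epsilon_0=\epsilon(1+O(\sqrt{b/\ell}))$. Thus $\kappa\asymp b^2$, and $S_0$ satisfies the first part of (4.8) and the bound in (4.9). The remaining claims follow. ∎

### 4.3 From sums to integrals

Put $s_n=(2n+\nu+1)/r-r$, a lattice of spacing $\eta$. Let
$$
\omega_n=\eta^\nu\,\Gamma(n+\nu+1)/n!=(s_n+r)^\nu\big(1+O(n^{-2})\big).
$$
Then (3.1) reads
$$
E^{(2)}_{\nu,N}(r)=\frac{Z[g]}{Z[1]},\qquad Z[g]=\det_{0\le j,k<N}\Big[\eta\sum_ns_n^{j+k}e^{-\epsilon s_n}\omega_n\,g_{\nu,n}\Big].\tag{4.10}
$$
Move the vertical sides of $\mathcal D_1$ by at most $\eta$, so that they pass midway between lattice points. Let $I=[x_-,x_+]=\mathcal D_1\cap\mathbb R$ and
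$$
Z_\theta=\det_{0\le j,k<N}\int_Is^{j+k}e^{-U_\theta}ds .
$$

Define $\phi_\theta(z)=2\int\log|z-y|\,d\mu_\theta(y)+\text{const}$, with the constant chosen so that $\phi_\theta=U_\theta$ on $[-b,B]$. On $\mathcal D_4$ we have $|U_\theta'|+|S_\theta R|\le Cb$. By the maximum principle $|m_\theta|\le Cb$, so $\phi_\theta$ has Lipschitz constant $Cb$.

Off the support, $(U_\theta-\phi_\theta)'=S_\theta R$. Hence $U_\theta\ge\phi_\theta$ on $I$, and
$$
(U_\theta-\phi_\theta)(x_-)\ge cb^2,\qquad (U_\theta-\phi_\theta)(s)\ge c\epsilon s\ge cN\quad(s\ge x_+).\tag{4.11}
$$
For $s>x_+$ we used that $\phi_\theta'$ decreases while $U_\theta'$ changes only by $O(b^2/B)=o(\epsilon)$.

**Lemma 6.** *The orthonormal polynomials $\pi_j$ for $e^{-U_\theta}$ on $I$ satisfy*
$$
\sum_{j<N}|\pi_j(z)|^2\le Cb\,e^{\phi_\theta(z)},\qquad z\in\mathbb C .\tag{4.12}
$$

*Proof.* Let $\deg p<N$. The function $\log|p|^2-\phi_\theta$ is subharmonic off $[-b,B]$ and tends to $-\infty$ at infinity. It therefore attains its maximum at some $x\in[-b,B]$.

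By the Lipschitz bound and Cauchy's estimate, $|p'|\le Cb|p(x)|$ within distance $1/b$ of $x$. So $|p|^2e^{-U_\theta}$ is comparable to its maximum on a subinterval of $[-b,B]$ of length $c/b$. Thus $|p(z)|^2\le Cb\,e^{\phi_\theta(z)}\int_I|p|^2e^{-U_\theta}$, which is (4.12). ∎

**Lemma 7.** *We have $Z[g]\sim Z_1$. Extending the integration in $Z_0$ to $(-\gamma b,\infty)$ changes it by a factor $1+o(1)$.*

*Proof.* We write the matrices in the basis $\pi_j$ and show that they differ from the identity by $o(1)$ in trace norm. The matrix $(\pi_j(w)\pi_k(w))$ has rank one, and its trace norm is bounded by (4.12).

For $Z_0$ the claim follows from (4.11) and the monotonicity of $U_0-\phi_0$ on $(-\gamma b,-b)$. The terms of $Z[g]$ with $s_n>x_+$ are negligible by (4.11) too.

For $s<x_-$, concavity of $\phi_1$ and (4.4) give
$$
\phi_1(s)\le U_1(-b)+U_1'(-b)(s+b)=b|s|-\tfrac12b^2-\nu\log r+o(b|s|).
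$$
By (A.1), $g_{\nu,n}\le Ce^{-s_n^2/2}$ for $-r/2\le s_n\le0$. Since $g_{\nu,n}$ increases with $n$, it is at most $Ce^{-r^2/8}$ for $s_n<-r/2$. It follows that $e^{\phi_1(s_n)-\epsilon s_n}\omega_ng_{\nu,n}\le Ce^{-cs_n^2}$ for all $s_n<x_-$. These terms are therefore negligible.

Inside $I$, replacing $\omega_n$ by $(s_n+r)^\nu$ costs at most $Cb\eta\sum_{n\ge r^2/4}n^{-2}=o(1)$. The weight is then $e^{-U_1(s_n)}$.

For $f$ analytic on $\mathcal D_1$ the residue theorem gives
$$
\eta\sum_{s_n\in I}f(s_n)-\int_If=\sum_\pm\int_{\Gamma_1^\pm}\frac{f(w)\,dw}{e^{\mp2\pi i(w-s_0)/\eta}-1},
$$
where $\Gamma_1^\pm$ are the upper and lower halves of $\Gamma_1$, oriented from $x_-$ to $x_+$. Take $f=\pi_j\pi_ke^{-U_1}$. The trace norm of the right side is at most
$$
Cb\int_{\Gamma_1}\exp\big[(\phi_1-U_1)(\operatorname{Re}w)-(\pi r-Cb)|\operatorname{Im}w|\big]\,|dw|\le Cb\,(e^{-cr}+e^{-cb^2}+e^{-cN}),
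$$
because $b=o(r)$. ∎

### 4.4 Loop equations

Let $\mathcal E_\theta=-\iint\log|s-y|\,d\mu_\theta\, d\mu_\theta+\int U_\theta\,d\mu_\theta$ and
$$
\Theta_\theta=\log Z_\theta+\mathcal E_\theta+\tfrac1{24}\log\big[S_\theta(-b)S_\theta(B)(\ell/4)^4\big].
$$
The last term is the genus one correction of [14].

**Proposition 8.** $\Theta_1=N\log2\pi+\zeta'(-1)+o(1)$.

*Proof.* Consider points $y_1,\dots,y_N\in I$ with density proportional to $\prod_{j<k}(y_j-y_k)^2\prod e^{-U_\theta(y_j)}$. Let $\Pi$ be their projection kernel. Dropping the index $\theta$, put
$$
\hat m(w)=\sum_j\frac1{w-y_j},\qquad X=\hat m-\mathbb E\hat m,\qquad D=\mathbb E\hat m-m .
$$
On and outside $\Gamma_2$ we have $\operatorname{dist}(z,I)\ge c\langle z\rangle$ and $|R(z)|\ge c\sqrt{\ell(b+|z|)}$. For $z\in\Gamma_2$ and $w\in\Gamma_3$ we have $|z-w|\ge c(\langle z\rangle+\langle w\rangle)$.

*Step 1: moments.* This step uses a familiar finite rank argument; compare [18]. Let $f(s)=1/(z-s)$. The operators $(1-\Pi)f\Pi$ and $(1-\Pi)\bar f\Pi$ have rank at most one, because $(p(s)-p(z))/(z-s)$ is a polynomial of lower degree than $p$. So for $u=\operatorname{Re}f$ or $u=\operatorname{Im}f$,
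$$
\operatorname{Var}\sum u(y_j)=\|(1-\Pi)u\Pi\|_{\rm HS}^2\le\operatorname{dist}(z,I)^{-2}.
$$
This holds for every weight on $I$, in particular for $e^{-U+\lambda u}$ with any real $\lambda$. It therefore bounds the second derivative of the logarithmic moment generating function everywhere. Consequently, on and outside $\Gamma_2$,
$$
\mathbb E|X(z)|^k\le C\langle z\rangle^{-k},\qquad k\le3 .\tag{4.13}
$$

*Step 2: inversion.* Integration by parts gives, for $Y=1$ or $Y=X(z)$,
$$
\mathbb E\Big[Y\Big(\hat m(w)^2-\sum_j\frac{U'(y_j)}{w-y_j}\Big)+\sum_j\frac{\partial_jY}{w-y_j}\Big]+\sum_\pm\frac{d_\pm}{w-x_\pm}=0 .\tag{4.14}
$$
For $Y=1$ we have $|d_\pm|=\Pi(x_\pm,x_\pm)$. For $Y=X(z)$ we have
$$
|d_\pm|=\Big|f(x_\pm)\Pi(x_\pm,x_\pm)-\int_I f(y)\Pi(x_\pm,y)^2dy\Big|\le C\langle z\rangle^{-1}\Pi(x_\pm,x_\pm).
$$
By (4.11) and (4.12), $\Pi(x_-,x_-)\le Cbe^{-cb^2}$ and $\Pi(x_+,x_+)\le Cbe^{-cN}$.

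Use $m(w)^2=\int U'(y)\,d\mu(y)/(w-y)$ and $U'-2m=SR$. Then (4.14) says that $SRT-H$ is analytic on $\mathcal D_4$, where in the two cases
$$
T=D,\qquad H=D^2+\mathbb EX^2+\sum_\pm\frac{d_\pm}{w-x_\pm};\tag{4.15}
$$
$$
\begin{aligned}
T&=\mathbb E[X(w)X(z)],\\
H&=2DT+\mathbb E[X(w)^2X(z)]+\mathbb E\sum_j\frac1{(w-y_j)(z-y_j)^2}+\sum_\pm\frac{d_\pm}{w-x_\pm}.
\end{aligned}\tag{4.16}
$$
The function $RT$ is analytic off $I$ and vanishes at infinity. Cauchy's formula gives
$$
R(z)T(z)=\frac1{2\pi i}\oint\frac{H(w)\,dw}{S(w)(z-w)}\tag{4.17}
$$
for a contour in $\mathcal D_4$ that encloses $I$ but not $z$. For $z\in\Gamma_3$ we integrate over $\Gamma_2$. For $z\in\Gamma_2$ we integrate over $\Gamma_3$ and add $H(z)/S(z)$.

On both contours
$$
\oint\frac{(b+|w|)\,|dw|}{\langle w\rangle^2(\langle z\rangle+\langle w\rangle)}\le C\,\frac{b+\log\langle z\rangle}{\langle z\rangle}.
$$
With (4.8) this yields the following rule.

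> (∗) A part of $H$ bounded by $M\langle w\rangle^{-2}$ on the contours used contributes at most $CM/(b\langle z\rangle)$ to $T(z)$.

The boundary terms contribute $d_\pm/[S(x_\pm)R(z)(z-x_\pm)]$. As $\ell=O(N^2)$, they are smaller than all the errors below.

*Step 3: the mean.* Let $\Delta_\theta=\max_{\Gamma_2}\langle z\rangle|D(z)|$. The maximum principle, applied to $D$ and $zD$, gives $\langle z\rangle|D|\le2\Delta_\theta$ on $\Gamma_3$. By (4.13), (4.15) and (∗),
$$
\Delta_\theta\le\frac Cb(1+\Delta_\theta^2).\tag{4.18}
$$
So either $\Delta_\theta\le2C/b$ or $\Delta_\theta\ge b/2C$.

At $\theta=0$ the function $1/S_0$ is linear, so $(D^2+\mathbb EX^2)/S_0$ is analytic off $I$ and vanishes at infinity. Then (4.17) becomes $D=(D^2+\mathbb EX^2)/(S_0R)$ plus the boundary terms. Hence $\langle z\rangle|D(z)|$ satisfies the inequality (4.18) at every single point on or outside $\Gamma_2$. It tends to zero at infinity, so the first alternative holds at $\theta=0$. By continuity in $\theta$, we get $\Delta_\theta\le2C/b$ for all $\theta$.

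*Step 4: the variance.* Apply (4.17) to (4.16) with $z\in\Gamma_3$. The first two terms of $H$ are $O(\langle z\rangle^{-1}\langle w\rangle^{-2})$. The third contributes to $R(z)T(z)$ the amount
$$
\mathbb E\sum_j\frac1{S(y_j)(z-y_j)^3}=\frac1{2\pi}\int_{-b}^B\frac{|R(y)|\,dy}{(z-y)^3}+\frac1{2\pi i}\oint_{\Gamma_2}\frac{D(w)\,dw}{S(w)(z-w)^3}.
$$
The first term on the right equals $-R''(z)/4=\ell^2/(16R(z)^3)$. The second is covered by (∗) with $M=C/\langle z\rangle$. Thus on $\Gamma_3$
$$
\mathbb EX(z)^2=\frac{\ell^2}{16R(z)^4}+O\big(b^{-1}\langle z\rangle^{-2}\big).\tag{4.19}
$$

*Step 5: interpolation.* Let $\Psi(w)=\int_{-b}^w(S_1-S_0)R$. Since $\mu_0$ and $\mu_1$ have equal mass, $\Psi$ is single valued on $\mathcal D_4\setminus[-b,B]$, and its boundary values on the cut are opposite. So $\xi=\Psi/(S_\theta R)$ is analytic on $\mathcal D_4$. At $-b$ and $B$ we have $\xi=0$ and $\xi'=\frac23\partial_\theta\log S_\theta$.

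By (4.7) the boundary values of $\Psi$ vanish at $0$. Integrating (4.8) from there gives $|\Psi(w)|\le Cb^2\log(1+|w|/b)$. Therefore, on $\Gamma_3$ and at $x_\pm$,
$$
|\xi(w)|\le C\sqrt{b(b+|w|)}\,\log(1+|w|/b).
$$
In particular $\oint_{\Gamma_3}|\xi|\langle w\rangle^{-2}|dw|\le C\log b$.

The function $U_1-U_0-\Psi$ is a primitive of $2(m_1-m_0)$, so it is analytic off $[-b,B]$ and bounded at infinity. Also $D=O(w^{-2})$ at infinity, and $\partial_\theta\mathcal E_\theta=\int(U_1-U_0)\,d\mu_\theta$. With $H$ from (4.15) we obtain
$$
\partial_\theta(\log Z_\theta+\mathcal E_\theta)=-\oint_{\Gamma_3}\frac{(U_1-U_0)D\,dw}{2\pi i}=-\oint_{\Gamma_3}\frac{\Psi D\,dw}{2\pi i}=-\oint_{\Gamma_3}\frac{\xi H\,dw}{2\pi i}.
$$
By Step 3 and (4.19) this equals $-\frac1{16}(\xi'(-b)+\xi'(B))+O(b^{-1}\log b)$. Hence $\Theta_1=\Theta_0+o(1)$.

*Step 6: the Laguerre ensemble.* By Lemma 7 we may remove the truncation in $Z_0$. The quantity $\Theta_0$ is unchanged by affine changes of variable and by adding a constant to the potential. So we take $U_0=s-\kappa\log s$ on $(0,\infty)$. Then
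$$
Z_0=\frac{G(N+1)G(N+\kappa+1)}{G(\kappa+1)},\qquad \frac\ell4=\sqrt{N(N+\kappa)},
$$
and the two edge values of $S_0$ have product $\kappa^{-2}$.

With $\Xi(z)=\frac12z^2\log z-\frac34z^2$, the Marchenko–Pastur energy is given by $-\mathcal E_0=\Xi(N)+\Xi(N+\kappa)-\Xi(\kappa)$; this also follows from (4.21) below. Since $\kappa\to\infty$, the proposition follows from
$$
\log G(z+1)=\Xi(z)+\tfrac z2\log2\pi-\tfrac1{12}\log z+\zeta'(-1)+o(1).\tag{4.20}
$$
∎

### 4.5 Calculation of the energy and proof of Theorem 3

Put $s=-b+\frac\ell2(1+\cos\vartheta)$ and write functions on $[-b,B]$ as $u=\sum_{k\ge0}\hat u_k\cos k\vartheta$. The expansion $\log|s-s'|=\log\frac\ell4-\sum_{k\ge1}\frac2k\cos k\vartheta\cos k\vartheta'$ and the equilibrium equation give
$$
-\mathcal E=N^2\log\frac\ell4-N\hat U_0+\frac18\sum_{k\ge1}k\hat U_k^2 .\tag{4.21}
$$
We apply this to $\epsilon s+W$ and let $N\to\infty$ with $r,a$ fixed.

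By (4.6), the terms not involving $W$ are
$$
N^2\log\frac\ell4-N\epsilon\Big(\frac\ell2-b\Big)+\frac{\epsilon^2\ell^2}{32}=N^2\log\frac N\epsilon-\frac32N^2+\alpha^2b+o(1).
$$

Define $\chi>0$ by $\ell\sinh^2(\chi/2)=r-b$. Then $N\chi\to\alpha\sqrt{r-b}$, and
$$
\hat W_0=\hat V_0-\nu\log\frac\ell4-\nu\chi,\qquad \hat W_k=\hat V_k+\frac{2\nu}k(-e^{-\chi})^k .
$$
Both $N\hat V_0$ and $-N\hat V_1/2$ tend to $\frac{\alpha}{2\pi}\int_{-b}^\infty V(s)(s+b)^{-1/2}ds=\alpha\int_{-\infty}^bJ$. The terms linear in $W$ are thus
$$
-N\hat W_0+\frac{\epsilon\ell}8\hat W_1=\nu N\log\frac N\epsilon-\nu N+2\nu\alpha\sqrt{r-b}-2\alpha\int_{-\infty}^bJ+o(1).
$$

In the quadratic part, the logarithm alone gives $-\frac{\nu^2}2\log(1-e^{-2\chi})$. For the other terms we use
$$
\frac18\sum_kk\hat u_k\hat v_k=\frac1{4\pi^2}\iint u'(s)v'(s')\log\Big|\frac{\sin\frac12(\vartheta+\vartheta')}{\sin\frac12(\vartheta-\vartheta')}\Big|\,ds\,ds' .
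$$
As $B\to\infty$ the logarithmic kernel increases to $\int_{-\min(s,s')}^b[(s+y)(s'+y)]^{-1/2}dy$. By dominated convergence these terms tend to $\int_{-\infty}^b(J^2+\nu J/\sqrt{r-y})\,dy$.

Altogether
$$
-\mathcal E_1=L_N+F(b)-\frac{\nu^2}2\log(2\alpha\sqrt{r-b})+o(1),\tag{4.22}
$$
where
$$
L_N=N(N+\nu)\log\frac N\epsilon-\frac32N^2-\nu N+\frac{\nu^2}2\log N+\alpha^2r .
$$

The Meixner norms give the denominator of (4.10):
$$
Z[1]=e^{N\epsilon r}\Big(\frac{\eta}{2\sinh(\epsilon\eta/2)}\Big)^{N(N+\nu)}\frac{G(N+1)G(N+\nu+1)}{G(1+\nu)} .
$$
Since $N\epsilon\eta\to a$, equation (4.20) yields
$$
\log Z[1]=L_N-\frac{a^2}{24}-\frac16\log N+\Big(N+\frac\nu2\Big)\log2\pi+2\zeta'(-1)-\log G(1+\nu)+o(1).\tag{4.23}
$$
By Lemma 5 and (4.6),
$$
S_1(-b)S_1(B)(\ell/4)^4\sim\frac{N^4\sqrt b}{2\pi\alpha^3}\sim\frac{27\pi^2}{16}\frac{N^4}{t^4}.
$$
Also $4\alpha^2(r-b)\sim2ar^2$. Insert Lemma 7, Proposition 8, (4.22) and (4.23) into (4.10). All terms depending on $N$ cancel, and Proposition 2 gives (4.2). ∎

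## 5 Explicit expansion for bounded $a$

We now prove Theorem 4. Here $t^3/r=9\pi^2a/8$ is bounded, and constants may depend on this bound.

### 5.1 Calculation of $A$

As $s\to-\infty$ we have $\tilde h(s)=s^{-2}+O(s^{-4})$, so $c_1$ and $c_2$ exist. The logarithmic part of $h$ contributes exactly $2y(\Lambda(y)-2)$ to $\sqrt yA(y)$.

In the remaining integral $\int_{-y}^\infty\tilde h(s)(1+s/y)^{-1/2}ds$ we split off the Taylor polynomial $1-s/2y$. It contributes
$$
c_1-\frac1y+\frac{\log(\sqrt{2\pi}\,y)+1-c_2}{2y}+O(y^{-2}).
$$
In the remainder we may replace $\tilde h$ by $s^{-2}\mathbf 1_{s<0}$, with error $O(y^{-2})$. We then use
$$
\int_0^1\big[(1-p)^{-1/2}-1-\tfrac p2\big]\frac{dp}{p^2}=\log2+\frac12 .
$$
For $A'(y)=-\int_{-y}^\infty h'(s)(s+y)^{-1/2}ds$ we split off only the constant Taylor term, and use $\int_0^1[(1-p)^{-1/2}-1]\,dp/p=\log4$. The results are
$$
\begin{aligned}
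\sqrt y\,A(y)&=2y(\Lambda(y)-2)+c_1+\frac{\Lambda(y)-c_2}{2y}+O(y^{-2}),\\
\sqrt y\,A'(y)&=\Lambda(y)+O(y^{-1}).
\end{aligned}\tag{5.1}
$$
Integrating them shows that $c_3$ exists.

### 5.2 Calculation of $F(b)$

By (A.1), for $s\ge-2t$,
$$
V(s)=\frac{s_-^2}2+h(s)+\frac{s_-^3}{6r}+\frac{s_-^4}{12r^2}+O(r^{-1}e^{-cs_+}),
$$
and the derivative of the error obeys the same bound. Hence $J=J_*+j$ with $j=A'/2\pi+j_1+j_2$, where
$$
J_*(y)=\frac{2y_+^{3/2}}{3\pi},\qquad j_1(y)=\frac{4y_+^{5/2}}{15\pi r}+\frac{16y_+^{7/2}}{105\pi r^2}.
$$
Both $j_2(y)$ and $\int_{-\infty}^yj_2$ are $O(r^{-1}\sqrt t\,e^{-cy_-})$ for $y\le2t$.

On $[t/2,2t]$ we have $j=O(t^{-1/2}\log t)$. Since $J_*(t)=\alpha$, equation (4.1) gives $b-t=O(t^{-1}\log t)$. Moreover
$$
F'(y)=\Big(J(y)+\frac\nu{2\sqrt{r-y}}-\alpha\Big)^2-\frac{\nu^2}{4(r-y)},
$$
so $F(b)=F(t)+o(1)$.

The two terms of $F(t)$ containing the factor $\nu$ give
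$$
\nu\sqrt{2a}\,\big(r-\tfrac12t\big)+\tfrac15\nu\sqrt{2a}\,t+o(1).
$$
Apart from $-\alpha^2r=-ar^2/2$, the rest of $F(t)$ is, after an integration by parts,
$$
\int_0^t(\alpha-J_*)^2dy-\frac2\pi\int_0^t\sqrt y\,\Big(\int_{-\infty}^yj\Big)dy+\int_{-\infty}^tj^2dy .\tag{5.2}
$$
The first integral equals $t^4/5\pi^2$. The terms involving only $A$ give $(\mathcal P(t)+c_3)/\pi^2+o(1)$, by the definition of $c_3$. All terms involving $j_2$ are $O(t^2/r)=o(1)$.

The contribution of $j_1$ to the middle term of (5.2) is
$$
-\frac{16t^5}{525\pi^2r}-\frac{32t^6}{2835\pi^2r^2}.
$$
By (5.1), its contribution to the last term is
$$
\frac{4t^3}{45\pi^2r}\Big(\Lambda(t)-\frac13\Big)+\frac{8t^6}{675\pi^2r^2}+o(1).
$$
Substituting $t^3/r=9\pi^2a/8$, these two expressions add up to
$$
-\frac{6at^2}{175}+\frac a{10}\Big(\Lambda(t)-\frac13\Big)+\frac{\pi^2a^2}{1400}+o(1).
$$
This proves (4.3). ∎

## 6 Conclusions

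The integrals that give the gap probabilities at maximal non-Hermiticity determine them for every $\tau$, in all four Gaussian ensembles. For $\beta=2$ this leads to the large gap asymptotics at weak non-Hermiticity, including the constant, for $r^{-1}\ll a\ll r^2$. For fixed $a$ the leading term is the Hermitian one, but the first correction grows as $(ar)^{4/3}$.

We have not treated the range $ar=O(1)$. Nor have we treated finite $a$ of order $r^2$ or larger, where the strip filled by the eigenvalues is at least comparable in width to the disc. The asymptotics for $\beta=4$ also remain open, and (3.3) and (3.4) provide a starting point.

## Appendix A: An estimate for $V$

Let $Q(s)=r\int_0^s\log(1+y/r)\,dy=\frac{s^2}2-\frac{s^3}{6r}+\frac{s^4}{12r^2}-\cdots$.

**Lemma A.** *There is $\delta_0>0$ such that, for large $r$, the function $V$ is analytic for $\operatorname{Re}s\ge-r/2$, $|\operatorname{Im}s|\le\delta_0(1+|\operatorname{Re}s|)$. In this region*
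$$
V(s)=-\log\Phi(s)+\mathbf 1_{\operatorname{Re}s<0}\big(Q(s)-\tfrac12s^2\big)+O\big(r^{-1}e^{-c(\operatorname{Re}s)_+}\big).\tag{A.1}
$$

*Proof.* Put $k=r(r+s)$. By Stirling's formula the denominator of $g=g_{\nu,n}$ in (2.1) is $\pi k^ke^{-k}(1+O(1/k))$.

Write $K_\nu(y)=\sqrt{\pi/2y}\,e^{-y}\mathcal K(y)$. Then $\mathcal K(y)=1+O(1/y)$ for $y\ge1$, and $\mathcal K(y)\le C(1+y^{-|\nu|})$ for all $y>0$. The substitution $y=r^2e^{v/r}$ gives
$$
g=\frac{1+O(1/k)}{\sqrt{2\pi}}e^{-Q(s)}\int_0^\infty e^{sv}\rho(v)\,dv,
$$
$$
\rho(v)=\mathcal K(r^2e^{v/r})\exp\Big[\frac v{2r}-r^2\Big(e^{v/r}-1-\frac vr\Big)\Big].
$$
The same formula with $\int_{-\infty}^0$ gives $1-g$.

For $|v|\le r^{1/3}$ we have $\rho(v)=e^{-v^2/2}(1+O(\langle v\rangle^3/r))$. Beyond this range $\rho(v)=O(e^{-2|v|})$. So $\rho(v)=e^{-v^2/2}+O(r^{-1}e^{-|v|})$ on $\mathbb R$.

Now $\int_0^\infty e^{sv-v^2/2}dv=\sqrt{2\pi}\,e^{s^2/2}\Phi(s)$. For small $\delta_0$ its modulus is comparable to $1/\langle s\rangle$ in the left half of the region. Therefore
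$$
\begin{aligned}
g&=\Phi(s)\,e^{s^2/2-Q(s)}(1+O(1/r))&&(\operatorname{Re}s\le0),\\
1-g&=\Phi(-s)\,e^{s^2/2-Q(s)}(1+O(1/r))&&(\operatorname{Re}s\ge0).
\end{aligned}
$$
The first line is (A.1) in the left half.

In the right half, $\operatorname{Re}Q(s)\ge c\min(|s|^2,r|s|)$ for $|s|\ge1$. Distinguishing $|s|\le r^{1/3}$ from $|s|>r^{1/3}$, we get $g=\Phi(s)+O(r^{-1}e^{-c|s|})$. Since $\Phi$ is bounded away from zero there, (A.1) follows. ∎

After halving $\delta_0$ and restricting to $\operatorname{Re}s\ge-r/4$, the estimate (A.1) can be differentiated by Cauchy's formula. The indicator causes no difficulty, because $Q-s^2/2=O(1/r)$ for bounded $s$. The standard expansion of $\Phi$ in sectors then gives (4.4).
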